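# The Worst-Case False Discovery Rate of Conformal Patient Screening with a Data-Driven Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sesia and Svetnik select patients likely to survive beyond a fixed horizon by applying the Benjamini–Hochberg procedure to conformal p-values. When the method abstains, they suggest trying a shorter horizon. We determine the worst-case false discovery rate (FDR) when the horizon is chosen after seeing the data. Shortening the horizon until someone is selected can push the FDR to one, even with exactly correct models. Nevertheless, their particular scores admit a finite-sample bound for every survival model and every choice of horizon. The bound has the form of an Erdős–Rényi law and is sharp as the nominal level α tends to zero. For example, with equal calibration and cohort sizes and no censoring, the worst-case FDR is asymptotic to α log₂(1/α). We find the minimum number of selections that is necessary and sufficient to remove this inflation. At every fixed α, we also identify the exact leading constant of the remaining excess.

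## 1 Introduction

### 1.1 Background and Motivation

Sesia and Svetnik (2025b) use $n$ right-censored calibration observations to screen a cohort of $m$ patients. Their FDR-Conformal method tests whether each patient will have an event by a horizon $t$, using the Benjamini–Hochberg (BH) procedure at level $\alpha$. In their oncology application, the yield falls from hundreds of patients at two months to almost none at nine. Among the responses they propose to an abstention is a shorter horizon.

Their theory fixes the horizon in advance. Changing it changes the scores, the p-values and which hypotheses are true. When fitted survival curves cross, it also changes the ranking of the patients. We therefore ask: *how large can the FDR be if the horizon is chosen from the data, and when is this choice harmless?*

### 1.2 Contributions

First, we show that shortening the horizon can invalidate the method even when nothing is misspecified.

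Second, we determine the worst-case FDR over all choices of horizon, for a method that abstains unless at least $K$ patients are selected. The upper bound holds in finite samples. Its excess over $\alpha$ is sharp, including the constant, as $\alpha\to0$.

Third, we obtain the exact first-order excess when $\alpha$ is fixed and $K$ grows.

**Table 1.** Summary of results. Here $c$ is a lower bound on the probability of remaining uncensored.

| Choice of horizon | Regime | Worst-case FDR | Where |
|---|---|---|---|
| Shortened until someone is selected | $\alpha(n+1)\ge m$ | $1$ | Proposition 1 |
| Shortened until someone is selected | $\alpha\to0$, $n=m$, $c=1$ | at least $(3-o(1))\alpha$ | Proposition 1 |
| Arbitrary | $\alpha\to0$, $n=m$, $c=1$ | $(1+o(1))\,\alpha\log_2(1/\alpha)$ | Corollary 1 |
| Arbitrary, yield at least $K$ | $\alpha\to0$ | $\alpha+(1+o(1))\,\alpha(\xi-1)$, with $\xi$ in (3) | Theorem 1 |
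| Arbitrary, yield at least $K$ | $\alpha$ fixed, $K$ large | $\alpha+(\Lambda_\alpha+o(1))\sqrt{(1+m/(cn))/K}$ | Theorem 2 |

### 1.3 Related Works

The p-values studied here come from Sesia and Svetnik (2025a,b), who extend the conformal selection method of Jin and Candès (2023) to censored data.

Several works allow a rejection threshold or level to be chosen after seeing the data (Katsevich and Ramdas, 2020; Gazin et al., 2024; Song et al., 2026; Zhu and Simeone, 2026). Lim (2026) studies the worst-case FDR of BH with weighted conformal p-values and identifies the order of the excess. All of these keep the hypotheses fixed. Here the hypotheses are chosen from a continuum, and the upper and lower constants match.

Our rate formula resembles the law of Erdős and Rényi (1970) for maxima of moving averages. Applying Doob's inequality in two parameters is due to Cairoli (1970). The Gaussian comparison behind Theorem 2 adapts an idea of Adler and Brown (1986), who compared the limiting bivariate empirical process with that of a distribution on the negative diagonal. An additional argument is needed here, because the selected sets can have arbitrarily large VC dimension.

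## 2 Preliminaries

### 2.1 Notation, Data, and Main Assumptions

A patient has covariates $X$, event time $T$ and censoring time $C$. The calibration data record $X_i$, $\tilde T_i=T_i\wedge C_i$ and $E_i=\mathbb I[T_i<C_i]$ for $i\le n$. For the cohort, only $X_{n+1},\dots,X_{n+m}$ are observed. Write $S(t\mid x)$ and $G(t\mid x)$ for the conditional survival functions of $T$ and $C$. Fix a longest horizon $\tau$ and a constant $c\in(0,1]$.

**Assumptions**

- **(A1)** The calibration patients are i.i.d. Given $X$, the times $T$ and $C$ are independent and continuously distributed.
- **(A2)** The fitted models $\hat S,\hat G$ are fixed, each $\hat S(\cdot\mid x)$ is non-increasing, and $c\le\hat G\le G$ on $[0,\tau]$.
- **(A3)** The cohort is an independent i.i.d. sample from the same population.

Assumption (A2) includes $\hat G=G$. It separates the cost of choosing the horizon from that of estimating the censoring distribution. No accuracy is required of $\hat S$.

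### 2.2 Problem Statement

For a time shift $\gamma\ge0$, the inverse probability of censoring weighted p-value function is

$$
\hat p(z,t)=1\wedge\frac1{n+1}\left(1+\sum_{i=1}^n\frac{E_i\,\mathbb I[\tilde T_i\le t,\ \hat S(\tilde T_i+\gamma\mid X_i)\ge z]}{\hat G(\tilde T_i\mid X_i)}\right).\tag{1}
$$

At horizon $t$, BH is applied at level $\alpha\in(0,1)$ to $p_j=\hat p(\hat S(t+\gamma\mid X_{n+j}),t)$. It selects the $R$ smallest p-values, where $R$ is the largest $k$ with $p_{(k)}\le\alpha k/m$, or zero if there is none.

We abstain if $R<K$. Let $\mathrm{FDP}(t)$ be the fraction of selected patients with $T\le t$, taken to be zero on abstention. Define

$$
\rho=\frac{n+1}{m},\qquad \beta=\frac{cn}{m},\qquad K_0=\max\Big\{1,\frac1{\alpha\rho}\Big\}.
$$

Every non-empty selection has size at least $K_0$. We therefore take $K\ge K_0$, and $K=K_0$ gives unmodified BH.

Our object of study is

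$$
\mathrm{FDR}^\star=\sup\ \mathbb E[\mathrm{FDP}(\hat t)].\tag{2}
$$

The supremum is over populations and models satisfying (A1)–(A3), shifts $\gamma$, and horizons $\hat t\in(0,\tau]$ computed from the observed data. All our lower bounds use $\hat S=S$ and $\hat G=G$, with $S$ bounded away from zero on $[0,\tau]$.

## 3 Screening with a Data-Driven Horizon

### 3.1 The Effect of Shortening the Horizon

The *shortening rule* moves down a prespecified grid of horizons and stops at the first non-empty selection.

**Proposition 1.** *Let $K=K_0$ and $\alpha(n+1)\ge1$. The worst-case FDR of the shortening rule, over populations and grids, is at least $1/\lceil K_0\rceil$. In particular, it equals one if $\alpha(n+1)\ge m$. If $\alpha\to0$, $\alpha(n+1)\ge2$ and $\rho$ converges in $(0,\infty)$, it is at least $(\rho+2/c-o(1))\alpha$.*

These lower bounds increase with the calibration sample size. A larger sample permits smaller selections, and the rule can stop at a horizon that one selected patient just fails to reach. The proof is in Appendix A3.

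### 3.2 The Importance of the Nonconformity Score

Equation (1) evaluates each calibration score at the patient's own event time. A natural alternative evaluates every score at the horizon, as $\hat S(t\mid X)$. This corresponds to the clipped score of Jin and Candès (2023), and it admits no useful bound.

**Proposition 2.** *With these alternative scores, the supremum in (2) equals one whenever $\alpha(n+1)\ge1$ and $K\le m$.*

The proof is in Appendix A3. The scores in (1) behave differently because $W=\hat S(T+\gamma\mid X)$ does not depend on the horizon. For every fitted model, (1) is therefore a weighted count over a quadrant of the $(W,T)$ plane.

### 3.3 Worst-Case FDR Analysis

Put $\ell=\max\{2,\log(1/\alpha)\}$. Let $\xi>1$ be the unique solution of

$$
\alpha K\,I_\beta(\xi)=\ell,\qquad I_\beta(x)=x\log\frac{x(1+\beta)}{x+\beta}+\beta\log\frac{1+\beta}{x+\beta}.\tag{3}
$$

**Theorem 1.** *There is a universal constant $C_0$ such that, for all $n,m,\alpha,c$ and $K\ge K_0$,*

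$$
\mathrm{FDR}^\star\le\alpha+\alpha(\xi-1)\left(1+C_0\frac{\log(\ell/c)}{\ell}\right).\tag{4}
$$

*Fix $c$ and let $\alpha\to0$, with $n,m,K$ varying arbitrarily subject to $K\le m/2$ and $\liminf\alpha K>0$. Then*

$$
\mathrm{FDR}^\star=\alpha+(1+o(1))\,\alpha(\xi-1).
$$

The proof is in Appendices A2 and A4. Intuitively, a selection of $K$ patients should contain about $\alpha K$ events, and moving the horizon can expose about $1/\alpha$ disjoint groups of this size. Each group produces $x$ times too many events with probability roughly $e^{-\alpha KI_\beta(x)}$. Equation (3) balances these two quantities.

The proof of (4) gives three extensions:

- The horizon may also depend on the cohort's outcomes.
- The shift may be chosen from a fixed finite grid $\Gamma$, separately at each horizon, with $\log(\ell|\Gamma|/c)$ replacing $\log(\ell/c)$.
- If only $\hat G\le(1+\delta)G$ holds, the bound applies with $\alpha(1+\delta)<1$ in place of $\alpha$.

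We next fix the level. For a standard Brownian motion $\mathbb B$, let

$$
\Lambda_\alpha=\mathbb E\left[\sup_{s\ge1}\frac{\mathbb B(s)-\mathbb B((1-\alpha)s)}{s}\right]\in(0,\infty).
$$

**Theorem 2.** *Fix $\alpha$ and $c$. If $(1+1/\beta)/K\to0$ and $K/m\to0$, then*

$$
\mathrm{FDR}^\star=\alpha+(\Lambda_\alpha+o(1))\sqrt{\frac{1+1/\beta}{K}}.
$$

*The upper bound does not require $K/m\to0$.*

The proof is in Appendix A5.

### 3.4 The Need for a Minimum Yield

Sesia and Svetnik abstain when the bootstrap probability of a non-empty selection, obtained by resampling the cohort, is below 0.9. This does not remove the inflation, whereas a sufficiently large minimum yield does.

**Corollary 1.** *Fix $c$ and let $\alpha\to0$.*

*(i) If $K=K_0$, $\rho$ is bounded and $\alpha(n+1)\ge2$, then*

$$
\mathrm{FDR}^\star=(1+o(1))\,\frac{\rho}{\log(1+\beta)}\,\alpha\log\frac1\alpha .
$$

*The same formula holds with bootstrap abstention.*

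*(ii) Under the conditions of the second part of Theorem 1, $\mathrm{FDR}^\star/\alpha\to1$ if and only if*

$$
\frac{\alpha K}{(1+m/(cn))\log(1/\alpha)}\to\infty .
$$

The proof is in Appendix A4. Condition (ii) says that the numbers of events permitted in the cohort and in the calibration sample, $\alpha K$ and $\alpha\beta K$, must both be large compared with $\log(1/\alpha)$.

## 4 Discussion

When the horizon is chosen from the data, the number of selections governs the worst-case reliability of the method. The bootstrap probability of making a selection does not.

These results have limits. Sharpness is asymptotic, and the extremal populations have nearly predictable event times, so typical inflation may be much smaller. We have not determined the exact worst case of the shortening rule itself when $\alpha(n+1)<m$. Finally, our upper bounds do not cover the augmented p-values of Sesia and Svetnik. The lower bounds with $c=1$ do, since the two constructions then coincide.

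## Appendix: Mathematical Proofs and Auxiliary Theoretical Results

### A1 Auxiliary Definitions and Lemmas

Write

$$
a=\alpha K,\qquad \sigma^2=\frac{1+1/\beta}{a},\qquad \phi(y)=e^y-1-y .
$$

Since $K\ge K_0$, we have $a\beta\ge c/2$.

Differentiation gives $I_\beta(1)=I_\beta'(1)=0$, $aI'_\beta(2)\ge1/(2\sigma^2)$, and $1/(x\sigma)^2\le aI_\beta''(x)\le1/\sigma^2$ for $x\ge1$. Consequently,

$$
\sqrt{2\ell}\,\sigma\le\xi-1\le\xi\sqrt{2\ell}\,\sigma,\qquad \xi\le2+2\ell\sigma^2.\tag{5}
$$

Let $u(z)=\mathbb P[W\ge z]$. The randomized probability integral transform gives each patient a uniform variable $U$ such that, almost surely, $W\ge z$ if and only if $U\le u(z)$, for all $z$. A *quadrant* is a set $B(u,t)=\{U\le u,\ T\le t\}$ with $t\le\tau$.

For a set $B$, let $P(B)$ be its probability and $v(B)$ its cohort count. For $B\subseteq\{T\le\tau\}$, let $w(B)$ be the sum of $\omega_i=cE_i/G(T_i\mid X_i)$ over calibration patients in $B$. These weights lie in $[0,1]$ and have conditional mean $c$ given $(X_i,T_i,U_i)$. Put $N(u)=v(\{U\le u\})$.

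**Lemma A1.** *Suppose $R\ge K$ patients are selected at horizon $t$, of whom $V$ have $T\le t$. Let $z$ be the smallest selected score and $B=B(u(z),t)$. Then $V\le v(B)$, $w(B)\le\alpha\beta R$, and*

$$
\mathrm{FDP}(t)\le\frac{v(B)}{D},\qquad D=\max\Big\{N(u(z)),\ \frac{w(B)}{\alpha\beta},\ K\Big\}.
$$

*Proof.* Since $\hat p$ is non-increasing in $z$, the selected patients are exactly those with $\hat S(t+\gamma\mid X)\ge z$. A selected patient with $T\le t$ has $W\ge z$, so $V\le v$. A patient with $T>t$ and $W\ge z$ is selected, so $R\ge V+N-v$.

The BH condition and (A2) give $(1+w/c)/(n+1)\le\alpha R/m<1$. Hence $w/(cn)\le\alpha R/m$, which is $w\le\alpha\beta R$. Thus

$$
\frac VR\le\frac{V}{\max\{V+N-v,\ w/(\alpha\beta),\ K\}}.
$$

The right side is non-decreasing in $V$, so we may replace $V$ by $v$. ∎

**Lemma A2.** *For $\lambda,\kappa\ge0$ and any measurable region $\Delta\subseteq[0,1]\times[0,\tau]$, with the supremum taken over quadrants,*

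$$
\mathbb E\sup_B e^{\lambda(v-mP)(B\cap\Delta)-\kappa(w-cnP)(B\cap\Delta)}\le64\,e^{[m\phi(\lambda)+cn\phi(-\kappa)]P(\Delta)}.
$$

*Proof.* Extend both samples to infinite sequences. Replace their sizes by independent Poisson variables $m',n'$ with means $m,n$, keeping the centering unchanged. The event $\{m'\ge m,\ n'\le n\}$ is independent of the sequences and has probability at least $1/4$. On this event the supremum can only increase. It therefore suffices to prove the Poisson version with constant 16.

In that version, the exponent $Z(u,t)$ has independent centered increments over disjoint regions. Thus $\sup_te^{Z(u,t)/2}$ is a submartingale in $u$, and $e^{Z(1,t)/2}$ is a submartingale in $t$. Two applications of Doob's $L^2$ inequality give $\mathbb E\sup e^Z\le16\,\mathbb Ee^{Z(1,\tau)}$. The compound Poisson moment formula and the convexity bound $\phi(-\kappa\omega)\le\omega\phi(-\kappa)$ finish the proof. ∎

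### A2 Proof of the Upper Bound in Theorem 1

*Step 1: choice of exponents.* Set

$$
\kappa=\log\frac{\xi+\beta}{1+\beta},\qquad\lambda=\log\xi-\kappa,\qquad d=m(\beta\kappa-\lambda).
$$

Then $e^\lambda-1=\beta(1-e^{-\kappa})$, so $d=m\phi(\lambda)+cn\phi(-\kappa)>0$. Also $\lambda\xi-\beta\kappa=\ell/a$.

The function $h(y)=-\beta\log(1-(e^y-1)/\beta)$ has a power series $y+\sum_{k\ge2}h_ky^k$ with $h_k\ge0$. Hence $h(y)-y\le yh'(y)-h(y)$ for $0\le y<\log(1+\beta)$. Since $h(\lambda)=\beta\kappa$ and $h'(\lambda)=\xi$, we obtain $\beta\kappa-\lambda\le\ell/a$. Together with $\lambda\le\beta$, this gives

$$
dK/m\le\ell/\alpha,\qquad\kappa\le1+2\ell/c.\tag{6}
$$

*Step 2: a strict drift.* Let $\varepsilon=1/\ell\le1/2$ and $b=1-\varepsilon$. We claim that

$$
m\phi(b\lambda)+cn\phi(-b\kappa)\le\Big(b-\frac{\varepsilon}{4(1+\kappa)}\Big)d.\tag{7}
$$

First, $\phi(b\lambda)\le b^2\phi(\lambda)$, so $b\phi(\lambda)-\phi(b\lambda)\ge\varepsilon\phi(\lambda)/2$.

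Second, $g(y)=y\phi(-\kappa)-\phi(-y\kappa)$ is concave, with $g(1)=0$ and $g(1/2)=(1-e^{-\kappa/2})^2/2$. Using $e^{-y}\le1/(1+y)$ twice,

$$
g(b)\ge\varepsilon(1-e^{-\kappa/2})^2\ge\frac{\varepsilon\kappa^2}{4(1+\kappa)^2}\ge\frac{\varepsilon\phi(-\kappa)}{4(1+\kappa)}.
$$

Adding the two bounds with weights $m$ and $cn$ proves (7).

*Step 3: covering the quadrants.* For integers $i,j\ge1$, put $B(u,t)$ in class $(i,j)$ if

$$
i-1\le du<i,\qquad j-1\le d\,P\big(B(1\wedge (i/d),t)\big)<j.
$$

The sets $B(1\wedge(i/d),t)$ are nested in $t$. All members of the class therefore lie in one region of probability at most $j/d$, and each has probability at least $(j-2)/d$.

Since $\lambda v(B)-\kappa w(B)$ has mean $-dP(B)$, Lemma A2 and (7) give

$$
\mathbb E\sup_{B\in\text{class }(i,j)}e^{b(\lambda v(B)-\kappa w(B))}\le64e^2\exp\Big(-\frac{\varepsilon j}{4(1+\kappa)}\Big).
$$

Define

$$
Y_1=0\vee\sup_{u,t}\big\{b(\lambda v-\kappa w)(B(u,t))-(1+\varepsilon)\log(1+du)\big\}.
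$$

Summing the class bounds with weights $i^{-1-\varepsilon}$ yields $\mathbb Ee^{Y_1}\le1+512e^2(1+\kappa)/\varepsilon^2$.

*Step 4: conclusion.* Let $U_{(k)}$ be the cohort order statistics, with $U_{(m+1)}=1$, and let $Y_2=1\vee\max_k mU_{(k)}/k$. Uniform spacings are exchangeable, so $U_{(k)}/k$ is a reverse martingale with mean $1/(m+1)$. Hence $\mathbb P[Y_2>y]\le1/y$.

For the quadrant in Lemma A1, $u\le U_{(N(u)+1)}\le2Y_2D/m$. The function $D\mapsto\log(1+yD)/D$ is decreasing for $y>0$, and $D\ge K$. By (6),

$$
\frac{\lambda v}{D}\le\alpha\beta\kappa+\frac{L}{K},\qquad L=\ell\vee\frac{Y_1+(1+\varepsilon)\log(1+2Y_2\ell/\alpha)}{1-\varepsilon}.
$$

Since $\beta\kappa\ge\lambda$ and $\beta\kappa-\lambda+\ell/a=\lambda(\xi-1)$, it follows that

$$
\mathrm{FDP}(t)\le\frac vD\le\alpha+\alpha(\xi-1)\frac L\ell\tag{8}
$$

at every horizon with a selection. The variable $L$ has an exponential tail depending only on $\alpha$ and $c$, and $\mathbb EL\le\ell+C_0\log(\ell/c)$. This proves (4).

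For a grid of shifts, maximize $Y_1$ and $Y_2$ over the grid. If $\hat G\le(1+\delta)G$, Lemma A1 holds with $\alpha(1+\delta)$ in place of $\alpha$. ∎

### A3 An Extremal Population

Let $X$ be uniform on $(0,m)$. Put $t(x)=\tau(1-x/(2m))$ and $\gamma=2\tau$, and take a small $\zeta>0$.

Given $X=x$, let $T$ be uniform on $(t(x)-\zeta,t(x))$ with probability $1-\zeta$. Distribute the remaining mass continuously beyond $\tau$ so that $S(\cdot\mid x)=\zeta e^{-x}$ on $[2\tau,3\tau]$. Independently, let $C$ be uniform on $(0,\tau/4)$ with probability $1-c$, and uniform on $(2\tau,3\tau)$ otherwise.

Use the true models. At every horizon, the scores rank patients from left to right in $X$. For fixed $n,m$, the following description holds with probability tending to one as $\zeta\to0$:

- Each calibration point is *retained*, meaning $E_i=1$, independently with probability $c$. It then has weight $1/c$ in (1).
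- At horizon $t(X_i)$, exactly the patients with $X\ge X_i$ have had an event.

For a window $(y,r]$, let $v$ and $w$ count its cohort points and retained calibration points. In this population, write $N(r)$ for the cohort count in $(0,r]$. Call the window *admissible* if

$$
N(r)\ge K,\qquad w\le c(\alpha\rho N(r)-1).
$$

Choose the horizon at which the events are the patients to the right of $y$. For an admissible window, the first $N(r)$ p-values are at most $\alpha N(r)/m$, so BH selects them. Every further selection is an event. Thus $\mathrm{FDP}\ge v/N(r)$.

Let $F$ be the maximum of $v/N(r)$ over admissible windows, or zero if there are none. A maximizing window can be computed from the observed data. Letting $\zeta\to0$ gives

$$
\mathrm{FDR}^\star\ge\mathbb EF.\tag{9}
$$

**Lemma A3.** *If $K\le m/2$, then $\mathbb P[F<\alpha(1-5\eta)]\le\sigma^2/\eta^2$ for every $\eta>0$. In particular, $\mathbb E(\alpha-F)_+\le10\alpha\sigma$.*

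*Proof.* We may assume $\sigma\le\eta\le1/5$, so that $a\beta\eta\ge1$. Take the window of length $2a(1-3\eta)$ ending at $2K$. By Chebyshev's inequality, outside an event of probability $\sigma^2/\eta^2$,

$$
|N(2K)-2K|\le2K\eta,\qquad v\ge2a(1-4\eta),\qquad w\le2a\beta(1-2\eta).
$$

Since $c\rho\ge\beta$, this window is admissible, and $v/N(2K)\ge\alpha(1-5\eta)$. Integrating the tail bound gives the second claim. ∎

*Proof of Proposition 1.* Take the grid fine and then $\zeta$ small. With probability arbitrarily close to one, shortening the horizon moves $y$ to the right past one patient at a time.

Let $k=\lceil K_0\rceil$. Consider the maximal run of cohort points that contains the $k$-th and is uninterrupted by retained calibration points. Write its ranks as $k-g_-,\dots,k+g_+$.

When $y$ is just left of this run, the first $k$ p-values equal $1/(n+1)$, so the rule has stopped by then. Every non-empty selection includes the $k$-th patient, and the whole run shares that patient's p-value. Therefore

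$$
\mathrm{FDP}(\hat t)\ge\frac{1+g_-+g_+}{k+g_+}\ge\frac1k.
$$

In the asymptotic regime, given $n'$ retained points and for fixed $h$,

$$
\mathbb P[g_\pm\ge h\mid n']=\prod_{i=0}^{h-1}\frac{m-i}{m+n'-i}=(1+c\rho)^{-h}+o_P(1).
$$

Truncating $g_\pm$ and summing over $h$ gives $k\,\mathbb E[\mathrm{FDP}(\hat t)]\ge1+2/(c\rho)-o(1)$. Finally, $k\sim1/(\alpha\rho)$. ∎

*Proof of Proposition 2.* Let $X$ be uniform on $\{1,\dots,M\}$, with no censoring before $\tau$. Choose continuous survival curves with $0<S(t\mid x)\le1/M$ on $[\tau/2,\tau]$ whose ordering runs through all $M!$ permutations. This is possible by placing their values at successive horizons in disjoint decreasing bands.

As $M\to\infty$, with probability tending to one, all covariates are distinct and all events precede $\tau/2$. Choose a horizon that ranks the whole cohort above the whole calibration sample. Every p-value is then $1/(n+1)$, all $m$ patients are selected, and the FDP is one. ∎

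### A4 Proof of the Lower Bound in Theorem 1

Here $\sigma$ is bounded, so (5) gives $\xi=O(\ell)$ and $a\xi\to\infty$. Passing to subsequences, we may assume that either $a\beta\to\infty$ (Case I) or $a\beta$ is bounded (Case II).

In Case II, (5) gives $\xi\to\infty$. Moreover, $0\le x\log(1+\beta)-I_\beta(x)\le\beta(1+\log x)$, so

$$
a\xi\log(1+\beta)=(1+o(1))\ell.\tag{10}
$$

*Step 1: disjoint windows.* Fix $\varepsilon\in(0,1/10)$ and set

$$
\eta=\varepsilon(\xi-1)/\xi,\qquad\xi_1=\xi(1-4\eta)=1+(1-4\varepsilon)(\xi-1).
$$

By (5), $\eta^2\ge(\varepsilon^2/4)\min\{1,2\ell\sigma^2\}$. Thus $\eta^2a\xi$ and $\eta^2K$ diverge, as does $\eta^2a\beta$ in Case I.

Divide $((1+2\varepsilon)K,(1+3\varepsilon)K]$ into $H=\lfloor\varepsilon/(2\alpha\xi)\rfloor$ equal blocks with right endpoints $r_i$. Note that $H=e^{(1-o(1))\ell}$. Put $a_i=\alpha r_i$ and

$$
\mu_i=(1-3\eta)a_i\xi_1,\qquad \mu_i'=\begin{cases}(1-3\eta)a_i\beta&\text{in Case I},\\0&\text{in Case II}.\end{cases}
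$$

Window $i$ ends at $r_i$ and has length $y_i=(\mu_i+\mu_i')/(1+\beta)\le2a\xi$, so the windows are disjoint. Call it *successful* if $v\ge(1-\eta)\mu_i$ and $w\le(1+\eta)\mu_i'$.

*Step 2: some window succeeds.* Poissonize as in Lemma A2, now using the event $\{m'\le m,\ n'\ge n\}$. The probability that all windows fail is at most four times its Poisson counterpart. In the Poisson model the windows are independent, and $(v,w)$ has law $P_i=\mathrm{Poi}(y_i)\otimes\mathrm{Poi}(\beta y_i)$.

Under $Q_i=\mathrm{Poi}(\mu_i)\otimes\mathrm{Poi}(\mu_i')$, success has probability $1-o(1)$, uniformly in $i$, by Chebyshev's inequality. In Case I, convexity of $I_\beta$ gives

$$
\mathrm{KL}(Q_i\|P_i)=(1-3\eta)a_iI_\beta(\xi_1)\le(1+3\varepsilon)(1-4\varepsilon)\ell\le(1-\varepsilon)\ell.
$$

In Case II, the divergence is $\mu_i\log(1+\beta)$. This is at most $(1-\varepsilon+o(1))\ell$, by (10) and $\eta\to\varepsilon$.

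For any event $A$, data processing gives $Q_i(A)\log(1/P_i(A))\le\mathrm{KL}(Q_i\|P_i)+\log2$. Each window therefore succeeds with probability at least $e^{-(1-\varepsilon+o(1))\ell}$. Given the size of $H$, some window succeeds with probability tending to one.

*Step 3: admissibility.* Return to fixed sample sizes. The process $N(r)/r$ is a reverse martingale, so

$$
\mathbb P\Big[\sup_{K\le r\le m}|N(r)/r-1|>\eta\Big]\le\frac1{\eta^2K}\to0.
$$

Outside this event, $N(r_i)\ge(1+\varepsilon/2)K$ for all $i$. A successful window is then admissible, because $w=0$ in Case II, while in Case I

$$
w\le(1-2\eta)a_i\beta\le(1-\eta)a_i\beta-1\le c(\alpha\rho N(r_i)-1).
$$

Hence, with probability tending to one,

$$
F\ge\alpha\xi\,\frac{(1-\eta)(1-3\eta)(1-4\eta)}{1+\eta}\ge\alpha+(1-9\varepsilon)\alpha(\xi-1).
$$

Lemma A3 and (5) give $\mathbb E(\alpha-F)_+=o(\alpha(\xi-1))$. Apply (9) and let $\varepsilon\to0$. ∎

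*Proof of Corollary 1.* In (i), $a=1/\rho$ and Case II applies, so the formula follows from Theorem 1 and (10).

Bootstrap abstention cannot increase the FDP. At a successful window, at least $(1+\varepsilon/2)K_0$ patients have p-value $1/(n+1)$. Since $K_0\to\infty$, a resample contains at least $K_0$ of them, counted with multiplicity, with probability tending to one. The bootstrap rule therefore does not abstain. As $\xi\to\infty$, successful windows alone supply the lower bound.

In (ii), Theorem 1 and (5) show that $\mathrm{FDR}^\star/\alpha\to1$ exactly when $\ell\sigma^2\to0$. ∎

### A5 Proof of Theorem 2

Write

$$
\varsigma=\sqrt{\frac{1+1/\beta}{K}},\qquad\nu=\frac mKP,\qquad\mathbb G=\frac{v-w/\beta}{\varsigma K}.
$$

The signed measure $\mathbb G$ is centered, each patient contributes at most $\varsigma$ in absolute value, and $\operatorname{Var}\int f\,d\mathbb G\le\int f^2d\nu$. Constants below depend only on $\alpha$ and $c$. Steps 1–5 apply to any sequence of populations, models and horizon rules.

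*Step 1: localization.* By (5) and (8), $(\mathrm{FDP}(\hat t)-\alpha)_+/\varsigma$ is uniformly integrable. We may therefore discard events of vanishing probability.

Fix a large $M$. Applying the bound on $v/D$ in (8) with $MK$ in place of $K$ shows that $\{D>MK\}$ contributes $O(M^{-1/2})$ to the expectation. If $D\le MK$, then $u(z)\le\bar u=1\wedge(2MK/m)$, except on an event of vanishing probability.

Fix a small $\delta$ and let $H=\lceil2M/\delta\rceil$. Partition $[0,\bar u]\times[0,\tau]$ by $H$ vertical and $H$ horizontal strips, each of $\nu$-mass at most $\delta$. A *cell* $q$ consists of the pairs $(z,t)$ for which $(u(z),t)$ lies in one grid rectangle. Empty cells are ignored.

Let $B_q$ be the quadrant at the rectangle's lower corner, and put $s_q=\nu(B_q)/\alpha$. Every quadrant of the cell lies between $B_q$ and $B_q\cup\Delta_q$, for a region $\Delta_q$ disjoint from $B_q$ with $\nu(\Delta_q)\le2\delta$.

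*Step 2: only certain cells matter.* The patients with score at least $z$ who survive $t$ form the set

$$
A(z,t)=\{T>t,\ \hat S(t+\gamma\mid X)\ge z\}.
$$

It grows when either argument decreases. Let $A_q^-$ and $A_q^+$ be its intersection and union over cell $q$.

By Chebyshev's inequality, $v/K=\nu+o_P(1+\nu)$ on each of the finitely many sets $A_q^\pm,B_q,\Delta_q$. The same holds for $w/(\beta K)$ on $B_q$ and $\Delta_q$.

Suppose $\mathrm{FDP}(t)>\alpha$ and $(z,t)$ lies in cell $q$. Lemma A1 gives $w/\beta\le\alpha R<V\le v$. With probability tending to one, both ends of this chain equal $K(\alpha s_q+O(\delta))$. Hence

$$
R/K=s_q+O(\delta),\qquad(R-V)/K=(1-\alpha)s_q+O(\delta).
$$

Since $R-V=v(A(z,t))$, the cell satisfies, for a suitable constant $C_1$,

$$
s_q\ge1-C_1\delta,\qquad\nu(A_q^-)-C_1\delta\le(1-\alpha)s_q\le\nu(A_q^+)+C_1\delta.\tag{11}
$$

Call a cell *active* if (11) holds. This property is deterministic. Moreover,

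$$
(\mathrm{FDP}(t)-\alpha)/\varsigma\le(1+O(\delta))\,\mathbb G(B)/s_q.\tag{12}
$$

*Step 3: active quadrants overlap.* We claim that active cells with $s_q\le s_{q'}$ satisfy

$$
\nu(B_q\setminus B_{q'})\le(1-\alpha)(s_{q'}-s_q)+O(\delta).\tag{13}
$$

If the quadrants are nested, the left side is zero. Otherwise, label the cells 1 and 2 so that cell 1 has the strictly smaller $u$-index and the strictly larger $t$-index. Then $A_1^+\subseteq A_2^-$.

Remove from $B_1\setminus B_2$ the horizontal strip of cell 2. Every remaining patient has $T>t$ and $W\ge z$ for all $(z,t)$ in cell 2, and so belongs to $A_2^-$. None belongs to $A_1^+$. By (11),

$$
\nu(B_1\setminus B_2)\le\nu(A_2^-)-\nu(A_1^+)+\delta\le(1-\alpha)(s_2-s_1)+O(\delta).
$$

This proves (13) if $q$ is cell 1. If $q$ is cell 2, then $s_2\le s_1$, and $\nu(B_2\setminus B_1)\le\nu(B_1\setminus B_2)=O(\delta)$. So (13) holds in that case too.

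With $J_s=((1-\alpha)s,s]$, we have shown that

$$
\nu(B_q)=|J_{s_q}|,\qquad\nu(B_q\cap B_{q'})\ge|J_{s_q}\cap J_{s_{q'}}|-O(\delta).\tag{14}
$$

*Step 4: oscillation within cells.* Apply Lemma A2 with $\lambda=r/(\varsigma K)$ and $\kappa=\lambda/\beta$. For $r\varsigma\le1$, the bound $\phi(y)\le y^2$ on $[-1,1]$ gives

$$
\mathbb E\sup_Be^{r\mathbb G(B\cap\Delta_q)}\le64e^{2\delta r^2}.
$$

Take $r=\sqrt{(\log H)/\delta}$, sum over cells and apply Jensen's inequality. Replacing $B$ by $B_q$ in (12) then costs $O(\sqrt{\delta\log H})$ in expectation.

*Step 5: Gaussian comparison.* By the Lindeberg theorem along subsequences, and boundedness in $L^2$, we may replace $(\mathbb G(B_q)/s_q)_q$ by a centered Gaussian vector with the same covariance. The expected maximum changes by $o(1)$.

The Sudakov–Fernique inequality states that, between two centered Gaussian vectors, the one whose increment variances are all larger has the larger expected maximum. By (14), on active cells the increment variances of our vector are dominated by those of

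$$
\frac{\mathbb B(s_q)-\mathbb B((1-\alpha)s_q)}{s_q}+C_2\sqrt\delta\,Z_q,
$$

where the $Z_q$ are independent standard normal variables and $C_2$ is a suitable constant. This remains true after appending a zero coordinate to both vectors.

Using Brownian scaling to handle $s_q\ge1-C_1\delta$, we conclude that

$$
\limsup\frac{\mathbb E(\mathrm{FDP}(\hat t)-\alpha)_+}{\varsigma}\le\Lambda_\alpha+O(\sqrt{\delta\log H})+O(M^{-1/2}).
$$

Let $\delta\to0$ and then $M\to\infty$.

*Step 6: the lower bound.* Use the population of Appendix A3. Since $K\to\infty$, $\beta K\to\infty$ and $K/m\to0$, Donsker's theorem for local uniform empirical processes shows that $y\mapsto\mathbb G((0,yK])$ converges weakly to $\mathbb B$, uniformly on compact intervals.

Fix finitely many values $s>1$. For each, take a window ending at $sK$ that contains exactly $\lfloor c(\alpha\rho N(sK)-1)\rfloor$ retained points. With probability tending to one, such a window exists and is admissible. Its left endpoint is $((1-\alpha)s+o_P(1))K$, and $w/\beta=\alpha N(sK)+O(1/\beta)$.

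Since $1/(\beta\varsigma K)\le\varsigma$, we obtain, jointly over these values of $s$,

$$
\frac{v/N(sK)-\alpha}{\varsigma}\ \Longrightarrow\ \frac{\mathbb B(s)-\mathbb B((1-\alpha)s)}{s}.
$$

By Lemma A3, the negative part of $(F-\alpha)/\varsigma$ is uniformly integrable. Fatou's lemma therefore bounds $\liminf(\mathbb EF-\alpha)/\varsigma$ below by the expected maximum of these limits. Letting the finite set increase to a dense subset of $(1,\infty)$ gives $\Lambda_\alpha$, and (9) completes the proof. ∎
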